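# Approximation by neural networks with scattered data: a counterexample and a short proof of the corrected estimate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Scattered data; Reproducing kernel; Counterexample

**Abstract.** We study the estimate of Lin, Guo, Cao and Xu for feed-forward neural networks (FNNs) $\sum_{j=1}^n c_j\phi(x-x_j)$ with an even periodic activation function. Their main theorem cannot be proved at its stated strength, because it is false for every admissible $\phi$, however the coefficients are chosen. So are the two theorems deduced from it. We prove a sharp corrected estimate, for the same network and under the same hypotheses, by pairing the error with itself in the reproducing kernel Hilbert space. Corrected forms of the other two theorems follow.

## 1. Introduction

Two questions guide the approximation theory of FNNs. The density question asks which functions are limits of networks; Cybenko [3] answered it for sigmoidal activation functions. The complexity question asks how fast the error decreases as neurons are added; see, for example, Barron [2].

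A standard approach to the second question is to write the target as an integral of translates of the activation function and then to discretize the integral. Mhaskar and Micchelli [8] and Dũng, Micchelli and Huy [5] used it for periodic functions. DeVore and Ron [4] and Hangelbroek, Rieger and Wright [6] developed it for scattered centers.

Lin, Guo, Cao and Xu [7] considered networks

$$N(x)=\sum_{j=1}^n c_j\phi(x-x_j),\qquad -\pi\le x_1<\dots<x_n\le\pi,\quad n\ge2. \tag{1}$$

Here $\phi$ is *admissible*: it is continuous, even and $2\pi$-periodic, and $\hat\phi_k=\int_{-\pi}^{\pi}\phi(t)\cos kt\,dt>0$ for all $k$. Let $\Delta$ be the largest gap between nodes, $\omega$ the modulus of continuity, and $\|\cdot\|_\phi$ the norm of the reproducing kernel Hilbert space (RKHS) $\mathcal H_\phi$. Their main theorem [7, Theorem 1] assigns a network $N_\phi^n$ to each trigonometric polynomial $T$ of degree at most $n$, and asserts that

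$$\|T-N_\phi^n\|_\phi^2\le 2\,\frac{\|T\|_1^2}{\hat\phi_0^2}\,\omega(\phi,\Delta). \tag{A}$$

From this, Theorems 2 and 3 of [7] deduce

$$\|f-N_\phi^n\|_\phi\le E_n(f)_\phi+C\,\omega(\phi,\Delta)^{1/2},\qquad f\in\mathcal H_\phi, \tag{B}$$

$$\|f-N_\phi^n\|\le C\Big(E_{[n/2]}(f)+\frac{\|f\|_1}{\hat\phi_0}\,\omega(\phi,\Delta)^{1/2}\Big),\qquad f\in C([-\pi,\pi]), \tag{C}$$

with $C$ independent of $n$. The quantities $E_m(f)_\phi$ and $E_m(f)$ are the distances from $f$ to the trigonometric polynomials of degree at most $m$, in the RKHS norm and in the uniform norm $\|\cdot\|$.

**We do not prove (A) as stated: (A), (B) and (C) are false** (Propositions 1 and 2). The proof in [7] writes $T=\phi*h$ and expresses the squared error as $\iint R(y,z)h(y)h(z)\,dy\,dz$ with $|R|\le2\omega(\phi,\Delta)$. It then bounds this by $2\omega(\phi,\Delta)(\int h)^2$. Since $h$ may change sign, the last factor must be $(\int|h|)^2$. We know of no earlier correction.

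Theorem 1 below is the estimate with this repair. It contains (A) whenever $h$ has constant sign, and its constant is best possible. Its proof is one identity followed by the Cauchy–Schwarz inequality. It needs neither the double integral of [7], nor the summation by parts with Heaviside functions, nor the modulus of an auxiliary function.

The tools are known ones. The network is that of [7]. Identity (4) is standard and underlies Schaback's doubling argument [9]; see also [6, Section 1]. When $h$ is a probability density, inequality (6) is an instance of the coupling bound of Sriperumbudur et al. [10, Proposition 20], and our proof applies the same idea to signed densities. The counterexamples use two classical devices, functions vanishing at the nodes and lacunary series. Apart from elementary Fourier analysis and Hilbert space theory, everything needed is proved below.

## 2. Approximation of trigonometric polynomials by FNNs

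Functions are real, and unmarked integrals are over $[-\pi,\pi]$. We write

$$\hat g_k=\int g(t)e^{-ikt}dt,\qquad \|g\|_1=\int|g|,\qquad \phi_x=\phi(\cdot-x),\qquad (\phi*h)(x)=\int\phi(x-z)h(z)\,dz.$$

Let $\mathcal T_m$ be the space of trigonometric polynomials of degree at most $m$, and let $S_mg$ be the $m$th Fourier partial sum of $g$. We use Fejér's theorem [11, Chapter III]: the means $(S_0g+\dots+S_{s-1}g)/s$ are convolutions of $g$ with nonnegative trigonometric polynomials of integral one (the Fejér kernels), and they converge to $g$ at its points of continuity. Applied to $\phi$ at $0$, it gives $\sum_{k\in\mathbb Z}\hat\phi_k=2\pi\phi(0)<\infty$.

The space $\mathcal H_\phi$ consists of the continuous periodic functions of finite norm for the inner product

$$\langle g,f\rangle_\phi=\frac1{2\pi}\sum_{k\in\mathbb Z}\frac{\hat g_k\overline{\hat f_k}}{\hat\phi_k}. \tag{2}$$

Their Fourier series converge absolutely, by the Cauchy–Schwarz inequality. Since $\phi_x$ has coefficients $\hat\phi_ke^{-ikx}$, we get

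$$\langle g,\phi_x\rangle_\phi=g(x),\qquad \|\phi_x\|_\phi^2=\phi(0),\qquad \|\phi_x-\phi_y\|_\phi^2=2\big(\phi(0)-\phi(x-y)\big). \tag{3}$$

Thus $\mathcal H_\phi$ is the RKHS of the kernel $\phi(x-y)$ in the sense of [1].

**Lemma 1.** *If $h$ is integrable, then $\phi*h\in\mathcal H_\phi$ and*

$$\langle g,\phi*h\rangle_\phi=\int gh\qquad(g\in\mathcal H_\phi). \tag{4}$$

*Every $T\in\mathcal T_m$ equals $\phi*h_T$, where*

$$h_T(z)=\frac1{2\pi}\sum_{|k|\le m}\frac{\hat T_k}{\hat\phi_k}e^{ikz},\qquad\text{and}\qquad \|h_T\|_1^2\le\sum_{|k|\le m}\frac{|\hat T_k|^2}{\hat\phi_k^2}. \tag{5}$$

**Proof.** The coefficients of $\phi*h$ are $\hat\phi_k\hat h_k$, and $|\hat h_k|\le\|h\|_1$. This gives $\phi*h\in\mathcal H_\phi$ and $T=\phi*h_T$. Both sides of (4) equal $\frac1{2\pi}\sum_k\hat g_k\overline{\hat h_k}$, the right side by termwise integration. The inequality in (5) is $\|h_T\|_1^2\le2\pi\int h_T^2$ combined with Parseval's identity. □

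To define the network, partition $[-\pi,\pi]$ into

$$I_1=[-\pi,x_1),\qquad I_j=[x_{j-1},x_j)\quad(1<j<n),\qquad I_n=[x_{n-1},\pi],$$

and put

$$N[h]=\sum_{j=1}^n\Big(\int_{I_j}h\Big)\phi_{x_j}.$$

For $T\in\mathcal T_n$, the network $N[h_T]$ is exactly $N_\phi^n$ of [7].

Let $\Delta=\max_{1\le j\le n}(x_{j+1}-x_j)$. The point $x_{n+1}$ is not defined in [7], and we take $x_{n+1}=x_1+2\pi$. Setting $q(z)=x_j$ for $z\in I_j$, we have $|z-q(z)|\le\Delta$. Finally, put

$$\omega(\phi,t)=\max_{|u-v|\le t}|\phi(u)-\phi(v)|,\qquad \eta(t)=\max_{|u|\le t}\big(\phi(0)-\phi(u)\big),\qquad \Lambda_m^2=\sum_{|k|\le m}\frac1{\hat\phi_k^2}.$$

Clearly $\eta(t)\le\omega(\phi,t)$. Restricting $u,v$ to $[-\pi,\pi]$, as in [7], does not change $\omega$, because $\phi(u)=\phi(\operatorname{dist}(u,2\pi\mathbb Z))$.

**Theorem 1.** *For every admissible $\phi$, all nodes and every integrable $h$,*

$$\|\phi*h-N[h]\|_\phi^2\le2\|h\|_1^2\,\eta(\Delta)\le2\|h\|_1^2\,\omega(\phi,\Delta). \tag{6}$$

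*In particular, for every $m\ge0$ and $T\in\mathcal T_m$,*

$$\|T-N[h_T]\|_\phi^2\le2\Lambda_m^2\|T\|_1^2\,\eta(\Delta)\le2\Lambda_m^2\|T\|_1^2\,\omega(\phi,\Delta). \tag{7}$$

**Proof.** Let $g=\phi*h-N[h]$. By (4), (3) and the Cauchy–Schwarz inequality,

$$\|g\|_\phi^2=\int gh-\sum_{j=1}^n g(x_j)\int_{I_j}h=\int h(z)\,\langle g,\phi_z-\phi_{q(z)}\rangle_\phi\,dz\le\|h\|_1\,\|g\|_\phi\sqrt{2\eta(\Delta)}.$$

This gives (6). Then (7) follows from (5) and $|\hat T_k|\le\|T\|_1$. □

The factor $1/\hat\phi_0^2$ in (A) is the term $k=0$ of $\Lambda_m^2$. In the following two cases the other terms can be dropped.

**Corollary 1.** *Inequality* (A) *holds as stated if either*

(i) *$h_T$ does not change sign; or*

(ii) *$\phi$ is differentiable at $0$, $T\in\mathcal T_m$, and $\Delta\le\Delta_0$, where $\Delta_0>0$ depends only on $\phi$ and $m$.*

**Proof.** In case (i), $\|h_T\|_1=|\int h_T|=|\int T|/\hat\phi_0\le\|T\|_1/\hat\phi_0$, and (6) applies.

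In case (ii), evenness gives $\phi'(0)=0$, so $\eta(t)=o(t)$. Cutting $[0,\pi]$ into $\lceil\pi/t\rceil$ equal pieces shows that $\omega(\phi,t)\ge(\phi(0)-\phi(\pi))\,t/(2\pi)$ for $0<t\le\pi$. Moreover, $\phi(0)-\phi(\pi)=\frac1\pi\sum_{k\text{ odd}}\hat\phi_k>0$. Hence $\Lambda_m^2\eta(\Delta)\le\omega(\phi,\Delta)/\hat\phi_0^2$ for small $\Delta$, and (7) applies. □

In general, (A) fails on every sufficiently fine set of nodes.

**Proposition 1.** *For every admissible $\phi$ and all nodes, there is a nonzero $T\in\mathcal T_n$ such that every network* (1) *satisfies*

$$\|T-N\|_\phi^2\ge\|T\|_\phi^2\ge\frac{\|T\|_1^2}{4\pi^2\phi(0)}.$$

*Hence* (A) *is false whenever $\omega(\phi,\Delta)<\hat\phi_0^2/(8\pi^2\phi(0))$. It remains false if $2$ is replaced by any constant depending only on $\phi$.*

**Proof.** Since $\dim\mathcal T_n=2n+1>n$, some nonzero $T\in\mathcal T_n$ vanishes at all the nodes. By (3), $T$ is orthogonal to every network (1), which gives the first inequality. Also by (3), $\|T\|_1\le2\pi\|T\|\le2\pi\sqrt{\phi(0)}\,\|T\|_\phi$, which gives the second. The remaining claims follow by comparison with (A), since $\omega(\phi,\Delta)\to0$ as $\Delta\to0$. □

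For explicit examples we use the grid

$$G_m=\{-\pi+j\pi/m:\ 0\le j<2m\},\qquad n=2m,\quad\Delta=\pi/m.$$

Its largest gap is the same whether or not $x_{n+1}-x_n$ is counted. The function $s_m(x)=\sin mx$ vanishes on $G_m$, and satisfies $\|s_m\|_1=4$ and $\|s_m\|_\phi^2=\pi/\hat\phi_m$.

**Example 1.** Let $\psi(x)=(\pi-|x|)^2$ on $[-\pi,\pi]$, extended periodically. It is admissible, since $\hat\psi_0=2\pi^3/3$ and $\hat\psi_k=4\pi/k^2$ for $k\ne0$. It is convex and decreasing on $[0,\pi]$, so $\omega(\psi,t)=\psi(0)-\psi(t)$ for $t\le\pi$.

Take $\phi=\psi$, the four nodes of $G_2$, and $T=s_2$. The left side of (A) is at least $\|s_2\|_\psi^2=1$. The right side is

$$2\cdot16\cdot\frac9{4\pi^6}\cdot\frac{3\pi^2}4=\frac{54}{\pi^4}<0.56.$$

**Remark 1.** The constant $2$ in (6) is best possible. Take $\phi=\psi$, the nodes $G_m$, a point $z\in(x_1,x_2)$, and $g=\phi_z-\phi_{x_2}$. Let $h_s$ be the Fejér kernels centered at $z$, so that $\|h_s\|_1=1$. As $s\to\infty$,

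$$\langle g,\phi*h_s-N[h_s]\rangle_\phi=\int h_s\,(g-g\circ q)\longrightarrow g(z)-g(x_2)=\|g\|_\phi^2.$$

Therefore $\liminf_s\|\phi*h_s-N[h_s]\|_\phi^2\ge\|g\|_\phi^2$. By (3), $\|g\|_\phi^2\to2\omega(\phi,\Delta)$ as $z\to x_1$.

**Remark 2.** Differentiability cannot be omitted from Corollary 1(ii), so (A) is not even true asymptotically for a fixed polynomial. Let $M>0$ and take

$$\phi(x)=M+\psi(x)+\sum_{l\ge1}2^{-l}\cos\big((4^l+1)x\big),\qquad T(x)=\cos x.$$

Then $h_T=T/(4\pi)$. On $G_m$ with $n=2m=4^r$ we have $\hat\phi_{n+1}\ge\pi2^{-r}$ and

$$\omega(\phi,\Delta)\le2\pi\Delta+\sum_{l\ge1}2^{-l}\min(2,\,2\cdot4^l\Delta)\le C_02^{-r},$$

with an absolute constant $C_0$. Since $e^{-inx_j}=1$, the coefficient of $N[h_T]$ at frequency $n+1$ is $\hat\phi_{n+1}A_n$, where $A_n=\int h_T(z)e^{-iq(z)}dz\to1/4$. The terms $k=\pm(n+1)$ in (2) show that the left side of (A) is at least $2^{-r}|A_n|^2$. The right side is at most $32C_02^{-r}/(2\pi M)^2$. For a large fixed $M$, (A) therefore fails for all large $r$.

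## 3. Approximation and interpolation by FNNs

We now pass to general target functions. Here the degree $m$ of the intermediate polynomial is chosen separately from the number $n$ of nodes.

**Theorem 2.** *Let $\phi$ be admissible, $f\in\mathcal H_\phi$, $m\ge0$ and $T=S_mf$. Then*

$$\|f-N[h_T]\|_\phi\le E_m(f)_\phi+C_m(f)\,\omega(\phi,\Delta)^{1/2},$$

*where*

$$C_m(f)^2=2\sum_{|k|\le m}\frac{|\hat f_k|^2}{\hat\phi_k^2}\le\frac{4\pi\|f\|_\phi^2}{\min_{|k|\le m}\hat\phi_k}.$$

*In particular,* (B) *holds as stated if $\sum_k|\hat f_k|^2/\hat\phi_k^2<\infty$.*

**Proof.** By (2), $S_m$ is the orthogonal projection of $\mathcal H_\phi$ onto $\mathcal T_m$, so $\|f-T\|_\phi=E_m(f)_\phi$. By (5) and (6), $\|T-N[h_T]\|_\phi\le C_m(f)\,\omega(\phi,\Delta)^{1/2}$. The triangle inequality gives the estimate, and (2) gives the bound on $C_m(f)$. For the last claim take $m=n$. □

**Remark 3.** As observed in [7], such bounds pass to interpolation. By (3), a network $N$ agrees with $f$ at the nodes exactly when $f-N$ is orthogonal to all $\phi_{x_j}$. The interpolating network is thus the closest one in $\mathcal H_\phi$, and it obeys the bounds of Theorems 1 and 2.

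In the uniform norm, the square root on $\omega$ is unnecessary.

**Theorem 3.** *Let $\phi$ be admissible, $f\in C([-\pi,\pi])$, $m\ge0$ and $r=[m/2]$. Let $T=Vf=\frac1{r+1}\sum_{k=r}^{2r}S_kf$ be the de la Vallée Poussin mean. Then*

$$\|f-N[h_T]\|\le4E_{[m/2]}(f)+\Lambda_m\|f\|_1\,\omega(\phi,\Delta).$$

**Proof.** Fejér's theorem gives $\|\sum_{k<s}S_kf\|\le s\|f\|$. Taking $s=2r+1$ and $s=r$, we get $\|Vf\|\le3\|f\|$. Since $V$ fixes $\mathcal T_r$, it follows that $\|f-T\|\le4E_r(f)$. Next,

$$|T(x)-N[h_T](x)|=\Big|\int h_T(z)\big(\phi(x-z)-\phi(x-q(z))\big)\,dz\Big|\le\|h_T\|_1\,\omega(\phi,\Delta).$$

Finally, $T\in\mathcal T_m$ and $|\hat T_k|\le|\hat f_k|\le\|f\|_1$, so (5) gives $\|h_T\|_1\le\Lambda_m\|f\|_1$. □

Thus (C) holds with $C=4$, and with $E_{[m/2]}$ in place of $E_{[n/2]}$, whenever $\hat\phi_0\Lambda_m\,\omega(\phi,\Delta)^{1/2}\le4$. This condition allows $m\to\infty$ as $\Delta\to0$. The last result shows that (B) and (C) do need correction.

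**Proposition 2.** *For every admissible $\phi$, both* (B) *and* (C) *are false, even if $C$ may depend on $f$ and $\phi$, and $N_\phi^n$ may be any network* (1) *on the given nodes.*

**Proof.** Let $a_l=1/l!$, so that $\sum_{p>l}a_p\le a_l/l$. Choose $m_1<m_2<\cdots$ with $\omega(\phi,\pi/m_l)^{1/2}\le a_l/l$. Let $N$ be any network on $G_{m_l}$, so that $n=2m_l$. By (3), (4) and $\phi*s_m=\hat\phi_ms_m$,

$$\langle N,s_{m_l}\rangle_\phi=0,\qquad \int Ns_{m_l}=\hat\phi_{m_l}\langle N,s_{m_l}\rangle_\phi=0.$$

For (B), take $f=\sum_{p\ge1}a_pu_p$, where the functions $u_p=s_{m_p}/\|s_{m_p}\|_\phi$ are orthonormal in $\mathcal H_\phi$. Then

$$\|f-N\|_\phi\ge\langle f-N,u_l\rangle_\phi=a_l,$$

whereas the right side of (B) is at most $(1+C)a_l/l$.

For (C), take the continuous periodic function $f=\sum_{p\ge1}a_ps_{m_p}$. Then

$$4\|f-N\|\ge\int(f-N)s_{m_l}=\pi a_l,$$

whereas the right side of (C) is at most $C(1+\|f\|_1/\hat\phi_0)\,a_l/l$.

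Both inequalities therefore fail for all large $l$. □
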